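# Minimax-Optimal Time-Uniform Robustness of Direct Preference Optimization under Label-Flip Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Preference Optimization (DPO) can be steered by an attacker who flips $K$ of its $N$ preference labels. For log-linear policies, Yang, Xu and Lai recently bounded the distance between a defended run and clean DPO uniformly in time. Their bound assumes that both runs stay in a ball, and it is exponential in the radius of that ball. We remove the assumption and obtain the optimal rates with Flip-$K$ Robust-DPO, which is gradient descent on a smoothed worst-case loss. Let $\varepsilon=K/N$, let $\beta$ be the DPO temperature, let $R$ be the distance from the reference parameter to the clean optimum, and let $\mu_*$ be the curvature at that optimum alone. At every iteration, the parameter deviation is $O(\beta\varepsilon(1+\beta R)/\mu_*)$. The KL deviation of the preferences predicted on the training pairs is $O(\varepsilon(1+\beta R))$, independently of curvature and dimension, and a version of this bound holds even when clean DPO diverges. We prove matching lower bounds against all defenses. We also show that trimming fails without the bounded-region assumption, and that no comparable guarantee holds for general smooth nonlinear policies.

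## 1 Introduction

Offline Reinforcement Learning from Human Feedback (RLHF) aligns a policy using a fixed collection of pairwise comparisons. DPO (Rafailov et al., 2023) does so by minimizing a logistic loss over the policy. An attacker who reverses selected comparisons can therefore move the trained policy toward a target of its choice (Yang et al., 2026a).

Yang et al. (2026b) ask whether a defense can keep training on attacked data close to training on clean data, for all attack sets and all horizons. Their Trim-$K$ rule discards the $K$ pairs with the largest feature differences. Their main theorem bounds the parameter deviation by a gradient bias divided by a curvature constant. To our knowledge, it is the best available guarantee for this problem.

That theorem has three limitations. It assumes that the attacked run stays bounded, which the attacker may be able to prevent. Its curvature constant is a minimum over the whole training region and decays exponentially with the radius. It also comes without a lower bound.

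We address all three in the same model and with the same step sizes. Our defense, *Flip-$K$ Robust-DPO*, softens the labels of the pairs that the current policy fits most confidently, using total label mass at most $K$. Its objective is a smoothed form of the label-robust logistic loss of Bertsimas et al. (2019). What is new is the analysis of its training trajectory. A potential argument shows that curvature near the clean optimum controls the entire run. A second argument dispenses with curvature: the runs separate at most linearly in time, while their gradients decay fast enough to offset the separation.

**Main contributions:** (1) We bound the gradient bias within a factor of two of the best possible value for each observed dataset. (2) We prove a time-uniform parameter bound that assumes nothing about the attacked run and replaces the exponential factor by a linear one, with curvature measured at one point. (3) We prove a curvature-free, time-uniform KL bound for every dataset, and extend it to policies on unseen prompts under a coverage condition. (4) We prove matching lower bounds, and show that the log-linear assumption cannot simply be dropped.

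**Additional related work:** Appendix A discusses other defenses and the origins of the tools we use.

## 2 Problem Formulation

### 2.1 Log-linear DPO

We follow the model of Yang et al. (2026b). All norms are Euclidean.

**Assumption 2.1 (Log-linear policy).** Policies have the form $\pi_\theta(y\mid x)\propto\exp\langle\theta,\psi(x,y)\rangle$, with $\theta\in\mathbb R^d$ and $\|\psi(x,y)\|\le1$. The reference policy is $\pi_{\theta_{\rm ref}}$.

This assumption is in force everywhere except in Proposition 4.4. For a clean dataset $\mathcal D=\{(x^i,y_w^i,y_l^i)\}_{i=1}^N$, put
$$
v_i=\psi(x^i,y^i_w)-\psi(x^i,y^i_l),\qquad z_i(\theta)=\beta\langle v_i,\theta-\theta_{\rm ref}\rangle,\qquad F(\theta)=\frac1N\sum_i\ell(z_i(\theta)),
$$
where $\ell(z)=\log(1+e^{-z})$. Write $\sigma(z)=1/(1+e^{-z})$. The Hessian is $\nabla^2F=\frac{\beta^2}N\sum_i\sigma'(z_i)v_iv_i^\top$, so $F$ is convex and $\beta^2$-smooth. Eigenvalues are taken on $V=\operatorname{span}\{v_i\}$, which we assume is nonzero.

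Let $\mathrm{kl}$ be the KL divergence between Bernoulli laws. The *preference divergence* between two parameters is
$$
D(\theta\|\theta'):=\frac1N\sum_i\mathrm{kl}\big(\sigma(z_i(\theta))\,\|\,\sigma(z_i(\theta'))\big)=F(\theta')-F(\theta)-\langle\nabla F(\theta),\theta'-\theta\rangle. \tag{1}
$$
The identity holds because $\ell$ differs from the Bernoulli log-partition function by a linear term.

### 2.2 Budgeted Attacks and the Previous Guarantee

The attacker swaps the two responses of each pair in a set $A$ with $|A|\le K<N$. We write $\varepsilon=K/N$ and use $\tilde v_i,\tilde z_i,\tilde F$ for the observed quantities. The defender knows the observed data and $K$. No statistical model is assumed for the clean labels.

The defender constructs an objective $H$, and we compare the runs
$$
\theta_{t+1}=\theta_t-\eta\nabla F(\theta_t),\qquad \tilde\theta_{t+1}=\tilde\theta_t-\eta\nabla H(\tilde\theta_t),\qquad\tilde\theta_0=\theta_0,\qquad 0<\eta\le1/\beta^2 .
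$$
The aim is to bound the gradient, parameter and policy deviations uniformly over $A$ and over the horizon $T$.

To state the previous result, let $s_{(1)}\ge s_{(2)}\ge\cdots$ be the sorted scores $\beta\|v_i\|$, with $s_{(j)}=0$ for $j>N$. Trim-$K$ keeps the set $G$ of the $N-K$ lowest-scoring pairs. Suppose that both runs stay within distance $R_0$ of $\theta_{\rm ref}$, and that $\Sigma_G=\frac1{|G|}\sum_{i\in G}v_iv_i^\top$ is nondegenerate. Yang et al. (2026b, Theorems 3.1 and 3.2) prove that Trim-$K$ satisfies
$$
\sup_T\|\tilde\theta_T-\theta_T\|\le\frac{\Delta_G}{\mu_G},\qquad \mu_G=\beta^2\lambda_{\min}(\Sigma_G)\,\sigma'(s_{(K+1)}R_0), \tag{2}
$$
where their gradient bias bound $\Delta_G$ obeys
$$
\frac{Ks_{(K+1)}}{N-K}\le\Delta_G\le\bar\Delta_G:=\frac{Ks_{(K+1)}+\sum_{j\le K}s_{(j)}}N+\frac{Ks_{(K+1)}}{N-K}.
$$
Their policy KL bound is $\frac12(\bar\Delta_G/\mu_G)^2$. A quadratic penalty of strength $\lambda$ gives the parameter bound $(\bar\Delta_G+\lambda R_0)/(\mu_G+\lambda)$, which is never below $\min\{\bar\Delta_G/\mu_G,R_0\}$.

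## 3 Methods

Supporting lemmas are in Appendix C, and the proofs for this section are in Appendix D.

### 3.1 Flip-$K$ Robust-DPO

Since $\ell(-z)=\ell(z)+z$, the clean loss is
$$
F(\theta)=\tilde F(\theta)+\frac1N\sum_{i\in A}\tilde z_i(\theta). \tag{3}
$$
Differentiating gives the constant gradient shift of Yang et al. (2026a). We replace the unknown sum in (3) by a smoothed maximum. With $\mathcal A=\{\alpha\in[0,1]^N:\sum_i\alpha_i\le K\}$, define
$$
H(\theta):=\tilde F(\theta)+\frac1N\max_{\alpha\in\mathcal A}\sum_i\big[\alpha_i(\tilde z_i(\theta)-2)-4\alpha_i^2\big]. \tag{4}
$$
Flip-$K$ Robust-DPO is gradient descent on $H$, and $\tilde\theta_t$ denotes its iterates from now on. The rule needs no knowledge of the radius or the curvature, and it is standard DPO when $K=0$.

**Lemma 3.1 (Smoothness is preserved).** The objective $H$ is convex and $\beta^2$-smooth.

The offset $2$ in (4) puts the added curvature only where the logistic loss has little of its own. This is why the original step sizes remain admissible.

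### 3.2 Gradient Robustness

By (3), the clean gradients consistent with the observed data form a set of diameter
$$
\Delta:=\frac\beta N\max_{|A_1|,|A_2|\le K}\Big\|\sum_{i\in A_1}\tilde v_i-\sum_{i\in A_2}\tilde v_i\Big\|.
$$
The algorithm never computes $\Delta$. Let $\Sigma=\frac1N\sum_iv_iv_i^\top$.

**Theorem 3.2 (Instance-optimal gradient robustness).** The function $P=H-F$ is convex, and for every $\theta\in\mathbb R^d$,
$$
\|\nabla P(\theta)\|\le\Delta,\qquad-6\varepsilon\le P(\theta)\le\Delta\|\theta-\theta_{\rm ref}\|. \tag{5}
$$
Moreover,
$$
\Delta\le\min\Big\{\frac1N\sum_{j\le2K}s_{(j)},\ \beta\sqrt{2\varepsilon\lambda_{\max}(\Sigma)}\Big\}\le4\beta\varepsilon .
$$
Conversely, for every observed dataset, every $\theta$ and every vector $g$, some clean dataset within $K$ flips has $\|g-\nabla F(\theta)\|\ge\Delta/2$.

In particular, $\Delta$ is at most the first of the two terms of $\bar\Delta_G$. Undefended DPO also has gradient bias at most $\Delta$. The benefit of the defense is the inequality $H\ge F-6\varepsilon$: the attacker cannot make a parameter with large clean loss look good.

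### 3.3 Parameter Stability without a Bounded Region

In this subsection, suppose that $F$ has a minimizer. This holds whenever the clean run is bounded, since $F(\theta_t)\to\inf F$ by Lemma C.1. Both runs lie in $\theta_0+V$, where the minimizer $\theta^*$ is unique. Define
$$
R=\max\{\|\theta^*-\theta_0\|,\|\theta^*-\theta_{\rm ref}\|\},\qquad\mu(r)=\min_{\|\theta-\theta^*\|\le r}\lambda_{\min}(\nabla^2F(\theta)),\qquad\mu_*=\mu(0).
$$
These quantities do not depend on the attack, and $\mu(r)>0$ automatically.

**Theorem 3.3 (Time-uniform stability from local curvature).** For every admissible attack, every $T\ge1$ and every $r>0$,
$$
\|\tilde\theta_T-\theta_T\|\le
\begin{cases}
\dfrac{\Delta}{\mu(r)}\max\{1,R/r\}&\text{if }\Delta\le r\mu(r),\\[2ex]
\dfrac{\Delta(r+2R)+6\varepsilon}{r\mu(r)}&\text{always.}
\end{cases} \tag{6}
$$
In particular,
$$
\sup_T\|\tilde\theta_T-\theta_T\|\le B_\theta:=\frac{44\,\beta\varepsilon\,(1+\beta R)}{\mu_*}. \tag{7}
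$$
If both runs stay within distance $R_0$ of $\theta_{\rm ref}$, the deviation is also at most $\Delta/((1-\varepsilon)\mu_G)$.

The last statement recovers the bound $\bar\Delta_G/\mu_G$ under its own hypothesis, up to the factor $1/(1-\varepsilon)$. The bound (7) does not need that hypothesis, and Proposition 4.3 shows that it can be exponentially smaller than (2).

**Corollary 3.4 (Policy deviation on arbitrary prompts).** For every prompt $x$ and every $T$, the KL divergence between $\pi_{\tilde\theta_T}(\cdot\mid x)$ and $\pi_{\theta_T}(\cdot\mid x)$, in either direction, is at most $B_\theta^2/2$.

### 3.4 Policy Stability without Curvature

We now drop the existence of a minimizer. Let $\varrho(w)=\max\{\|w-\theta_0\|,\|w-\theta_{\rm ref}\|\}$ and
$$
\Gamma:=6\varepsilon+\inf_{w\in\mathbb R^d}\big\{F(w)-\inf F+\Delta\,\varrho(w)\big\}.
$$

**Theorem 3.5 (Time-uniform stability for every dataset).** For every clean dataset, every admissible attack and every $T\ge1$,
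$$
D(\theta_T\|\tilde\theta_T)\le\tfrac92\,\Gamma. \tag{8}
$$
If $F$ has a minimizer, then also
$$
D(\theta_T\|\tilde\theta_T)+D(\tilde\theta_T\|\theta_T)\le8(\Delta R+6\varepsilon)\le16\,\varepsilon\,(3+2\beta R). \tag{9}
$$

No curvature constant, covariance lower bound or dimension appears. For example, let $\theta_0=\theta_{\rm ref}$. Then $\Gamma\le6\varepsilon+\log2$ always, and $\Gamma\le\varepsilon(6+4\beta R)$ if a minimizer exists. If instead a unit vector $u$ has $\langle u,v_i\rangle\ge\gamma>0$ for all $i$, then clean DPO diverges and (2) does not apply. Taking $w=\theta_{\rm ref}+u\log(1/\varepsilon)/(\beta\gamma)$ still gives $\Gamma\le7\varepsilon+4\varepsilon\log(1/\varepsilon)/\gamma$.

To pass from preferences to policies, the comparisons must cover the responses. Let $\nu$ be a distribution on unordered comparisons $(x,\{y,y'\})$, with finitely many responses per prompt. We say that $\nu$ has *coverage $C$* if, for every prompt in its support and all $y\ne y'$,
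$$
C\,\nu(\{y,y'\}\mid x)\ge\pi_{\rm ref}(y\mid x)/\pi_{\rm ref}(y'\mid x).
$$
For a uniform reference on $m$ responses and a uniformly chosen pair, $C=\binom m2$.

**Corollary 3.6 (Curvature-free policy deviation).** Let $\beta\le1$, let $\nu$ have coverage $C$, and let $\mathbb E_x$ refer to its prompt marginal.

(a) If $\nu$ is the empirical distribution of the training comparisons, then for every $T$,
$$
\mathbb E_xD_{\rm KL}(\pi_{\theta_T}\|\pi_{\tilde\theta_T})\le\frac{9C\,\Gamma}{2\beta^2}.
$$
If $F$ has a minimizer, the reversed divergence is at most $16C\varepsilon(3+2\beta R)/\beta^2$.

(b) Suppose the unordered training comparisons are drawn independently from $\nu$. With probability at least $1-\delta$, simultaneously for all clean labelings, all admissible attacks and all $T$,
$$
\mathbb E_x\,\mathrm{TV}(\pi_{\theta_T},\pi_{\tilde\theta_T})\le\frac C\beta\Big(\tfrac32\sqrt\Gamma+c_0\sqrt{\frac{d+\log(1/\delta)}N}\Big),
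$$
where $c_0$ is an absolute constant.

## 4 Lower Bounds

Throughout this section, $\theta_0=\theta_{\rm ref}$, $K\ge1$, and $\eta\le1/\beta^2$ is arbitrary. A *defense* is any possibly randomized rule that maps the observed data and $T$ to a parameter $\hat\theta_T$. It may know all the constants in the statements. Let $\mathfrak D(R,\mu)$ be the class of clean datasets of size $N$ that have a minimizer with $\|\theta^*-\theta_{\rm ref}\|\le R$ and $\mu_*\ge\mu$. Proofs are in Appendix E.

**Theorem 4.1 (Optimality of the parameter and policy bounds).** Let $\beta R\ge3$ and $\beta^2/N\le\mu\le1/(200R^2)$, and put
$$
B=\frac R{2880}\min\Big\{1,\frac{\beta^2\varepsilon}\mu\Big\}.
$$
In dimension two there is a horizon $T$ at which every defense has $\mathbb E\|\hat\theta_T-\theta_T\|\ge B$, for some dataset in $\mathfrak D(R,\mu)$ and some admissible attack. For a suitable reference and test prompt, every defense likewise has worst-case expected policy KL at least $\min\{1,B^2\}/10$, in either direction.

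The constant output $\theta_{\rm ref}$ has deviation at most $2R$. Together with (7), this shows that the minimax time-uniform parameter deviation is
$$
\Theta\big(R\min\{1,\beta^2\varepsilon/\mu\}\big).
$$
Flip-$K$ attains this rate whenever $\beta^2\varepsilon\le\mu$. In that range Corollary 3.4 is also tight, provided $B\le1$.

The upper limit on $\mu$ excludes only a constant factor, since every dataset satisfies $\mu_*\|\theta^*-\theta_{\rm ref}\|^2\le\max_zz^2\sigma'(z)<1$. The factor $\beta R$ in the rate arises in the middle of training: the two clean runs in the proof have limits only $O(\beta\varepsilon/\mu)$ apart.

**Theorem 4.2 (Optimality of the curvature-free bound).** Let $\beta R\ge3$ and $N\ge5$. In dimension one, for all large $T$, every defense has
$$
\mathbb E\,D(\theta_T\|\hat\theta_T)\ge\tfrac1{80}\min\{1,\varepsilon\beta R\}
$$
for some dataset in $\mathfrak D(R,0)$ and some admissible attack.

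The minimax preference divergence is therefore $\Theta(\min\{1,\varepsilon\beta R\})$. By (8), Flip-$K$ attains it for all such $R$ at once.

**Proposition 4.3 (Separation from trimming).**

(a) For $1\le K<N/2$, there are a clean dataset with a minimizer and an admissible attack on which DPO, Trim-$K$ and every other normalized reweighting of the pairs have parameter deviation and preference divergence tending to infinity. On this instance, Flip-$K$ has $\sup_TD(\theta_T\|\tilde\theta_T)=O(\varepsilon\log(1/\varepsilon))$.

(b) Under the conditions of Theorem 4.1 with $\beta^2\varepsilon\le\mu$, there is a dataset in $\mathfrak D(R,\mu)$ on which the bound (2) is at least $2^{\beta R}\beta\varepsilon/(18\mu)$ for every valid $R_0$. On this dataset, $B_\theta\le59\,\beta R\cdot\beta\varepsilon/\mu$.

Yang et al. (2026b) leave guarantees beyond log-linear policies open. Smoothness and bounded iterates do not suffice for such an extension.

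**Proposition 4.4 (Nonlinear policies).** Let $\beta=1$. There is a one-parameter policy class, whose logits have first and second derivatives bounded by one, with the following property. For arbitrarily large $N$ there are two datasets that differ in one label and have bounded clean runs, such that for all large $T$ every defense has expected policy KL at least $1/100$ on one of them. The KL is averaged over the training prompts.

## 5 Conclusion

Time-uniform robustness of log-linear DPO requires neither a bounded training region nor curvature throughout such a region. One smooth objective attains the optimal gradient, parameter and preference deviations up to constants, in the ranges stated above. The results concern full-batch gradient descent with a known upper bound on the number of flips, and we report no experiments. Mini-batch training and structured nonlinear classes remain open.

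## References

- K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli and G. Shamir. Reproducibility in optimization: Theoretical framework and limits. *NeurIPS*, 2022.
- L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.
- F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 2010.
- D. Bertsimas, J. Dunn, C. Pawlowski and Y. D. Zhuo. Robust classification. *INFORMS Journal on Optimization*, 1(1):2–34, 2019.
- S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- S. R. Chowdhury, A. Kini and N. Natarajan. Provably robust DPO: Aligning language models with noisy feedback. *ICML*, 2024.
- M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.
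- Z. Ji and M. Telgarsky. The implicit bias of gradient descent on nonseparable data. *COLT*, 2019.
- C. Jian and K. Yang. TPO: Tri-level distributionally robust learning for OOD direct preference optimization. arXiv:2610.28229, 2026.
- D. Mandal et al. Corruption robust offline reinforcement learning with human feedback. arXiv:2402.06734, 2024.
- E. Mitchell. A note on DPO with noisy preferences and relationship to IPO. Technical note, 2023.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.
- R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*, 2023.
- E. Rosenfeld, E. Winston, P. Ravikumar and J. Z. Kolter. Certified robustness to label-flipping attacks via randomized smoothing. *ICML*, 2020.
- M. Teboulle and Y. Vaisbourd. An elementary approach to tight worst case complexity analysis of gradient based methods. *Mathematical Programming*, 2023.
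- C. Yang, W. Xu and L. Lai. Efficient preference poisoning attack on offline RLHF. arXiv:2605.02495, 2026a.
- C. Yang, W. Xu and L. Lai. Robust direct preference optimization under preference label-flip attacks. arXiv:2610.24945, 2026b.
- X. Zhou et al. A unified theoretical analysis of private and robust offline alignment: From RLHF to DPO. arXiv:2505.15694, 2025.

## Appendix A. Introduction: Additional Related Work

### A.1 Label Corruption and Robust Defenses

Chowdhury et al. (2024) correct DPO for random flips. Mandal et al. (2024) and Zhou et al. (2025) allow adversarial corruption of statistically generated preferences and bound the error of a final estimate. Rosenfeld et al. (2020) certify individual predictions against label flips. These results do not compare training trajectories.

Maximizing the logistic loss over a budget of flipped labels appears in Bertsimas et al. (2019), and the quadratic smoothing in (4) is the technique of Nesterov (2005). For DPO, Mitchell (2023) smooths all labels equally, and Jian and Yang (2026) take a worst case over the flipped mass of each pair.

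### A.2 Stability of Gradient Descent

Non-expansiveness gives deviation bounds that grow linearly with the horizon (Hardt et al., 2016). Ahn et al. (2022) study iterate deviation under inexact gradients. Lemma C.1 is a discrete form of a known gradient-flow estimate (Ambrosio et al., 2008), and we prove it with the two-gradient decrease inequality used by Teboulle and Vaisbourd (2023). Comparing to a finite point when no minimizer exists follows Ji and Telgarsky (2019). The local comparison of logistic Hessians is from Bach (2010).

## Appendix B. Methods: Algorithm Details

Let $\operatorname{clip}(a)=\min\{1,\max\{0,a\}\}$. One step of Flip-$K$ Robust-DPO at $\theta$ is as follows.

1. Compute the observed logits $\tilde z_i=\tilde z_i(\theta)$.
2. Find the least $c\ge2$ for which the numbers $\alpha_i=\operatorname{clip}((\tilde z_i-c)/8)$ sum to at most $K$.
3. Replace $\theta$ by $\theta-\frac{\eta\beta}N\sum_i(\sigma(\tilde z_i)-1+\alpha_i)\tilde v_i$.

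The sum in step 2 is piecewise linear in $c$ with at most $2N$ breakpoints, so a step costs $O(Nd+N\log N)$. Appendix D.1 shows that this is a gradient step on $H$.

## Appendix C. Methods: Supporting Lemmas

**Lemma C.1 (Gradient descent against an arbitrary point).** Let $f$ be convex and $(1/\eta)$-smooth, and let $u_{t+1}=u_t-\eta\nabla f(u_t)$. The update map is non-expansive. For every $w$ and every $T\ge1$, with $\tau=\eta T$,
$$
\|u_T-w\|^2+2\tau\big(f(u_T)-f(w)\big)+\tau^2\|\nabla f(u_T)\|^2\le\|u_0-w\|^2 .
$$

**Lemma C.2 (Partial contraction).** Suppose $F$ has a minimizer, and let $S(\theta)=\theta-\eta\nabla F(\theta)$. For $\theta,\theta'\in\theta_0+V$ and $r>0$,
$$
\|S(\theta')-S(\theta)\|\le\|\theta'-\theta\|-\eta\mu(r)\min\big\{\|\theta'-\theta\|,\ (r-\|\theta-\theta^*\|)_+\big\}.
$$

## Appendix D. Methods: Proofs of Theoretical Results

### D.1 Proof of Lemma 3.1

The maximum in (4) is a maximum of affine functions of $\theta$, so it is convex. Its maximizer is unique, so by Danskin's theorem it is differentiable, with gradient $\beta\sum_i\alpha_i\tilde v_i$.

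Let $\phi(a)=\max_{0\le\alpha\le1}(\alpha a-4\alpha^2)$, so that $\phi'(a)=\operatorname{clip}(a/8)$. For $c\ge2$ and $\alpha\in\mathcal A$,
$$
\sum_i[\alpha_i(\tilde z_i-2)-4\alpha_i^2]\le(c-2)K+\sum_i\phi(\tilde z_i-c).
$$
The pair $(c,\alpha)$ of Appendix B attains equality, because either $c=2$ or $\sum_i\alpha_i=K$. Hence that $\alpha$ is the maximizer, and $H=\min_{c\ge2}H_c$, where
$$
H_c=(c-2)\varepsilon+\frac1N\sum_i\big[\ell(\tilde z_i)+\phi(\tilde z_i-c)\big].
$$

The function $z\mapsto\ell(z)+\phi(z-c)$ is continuously differentiable and piecewise smooth. Its second derivative is at most $1/4$ for $z<c$, and at most $\sigma'(2)+1/8<1/4$ for $z>c$. Since $\|\tilde v_i\|\le2$, each $H_c$ is $\beta^2$-smooth.

Fix $\theta$ and its minimizing $c$. The function $H_c-H\ge0$ vanishes at $\theta$, so the two gradients agree there. Thus for all $\theta'$,
$$
H(\theta')\le H_c(\theta')\le H(\theta)+\langle\nabla H(\theta),\theta'-\theta\rangle+\tfrac{\beta^2}2\|\theta'-\theta\|^2 .
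$$
For a convex differentiable function, this is equivalent to $\beta^2$-smoothness (Nesterov, 2004, Theorem 2.1.5). ∎

### D.2 Proof of Lemma C.1

Convexity and smoothness give, for all $a,b$ (Nesterov, 2004, Theorem 2.1.5),
$$
f(a)\ge f(b)+\langle\nabla f(b),a-b\rangle+\tfrac\eta2\|\nabla f(a)-\nabla f(b)\|^2 . \tag{10}
$$
Adding (10) to its mirror image gives $\langle\nabla f(a)-\nabla f(b),a-b\rangle\ge\eta\|\nabla f(a)-\nabla f(b)\|^2$. Non-expansiveness follows by expanding the square.

Write $g_t=\nabla f(u_t)$ and $f_t=f(u_t)$. Non-expansiveness applied to $u_t,u_{t+1}$ gives $\|g_{t+1}\|\le\|g_t\|$. Inequality (10) at $(u_t,u_{t+1})$ gives
$$
f_t-f_{t+1}\ge\tfrac\eta2(\|g_t\|^2+\|g_{t+1}\|^2).
$$
In particular, $f_{t+1}\ge f_T+(T-t-1)\eta\|g_T\|^2$ for $t<T$. Therefore
$$
\begin{aligned}
\|u_{t+1}-w\|^2-\|u_t-w\|^2&\le-2\eta(f_t-f(w))+\eta^2\|g_t\|^2\\
&\le-2\eta(f_{t+1}-f(w))-\eta^2\|g_{t+1}\|^2\\
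&\le-2\eta(f_T-f(w))-\big(2(T-t)-1\big)\eta^2\|g_T\|^2 .
\end{aligned}
$$
Summing over $0\le t<T$ proves the claim. ∎

### D.3 Proof of Lemma C.2

Assume $\theta'\neq\theta$, and call the minimum in the statement $l$. We have $S(\theta')-S(\theta)=(I-\eta M)(\theta'-\theta)$, where $M$ is the average of $\nabla^2F$ over the segment from $\theta$ to $\theta'$. If $l>0$, the initial part of this segment of length $l$ lies within distance $r$ of $\theta^*$. So in all cases the eigenvalues of $M$ on $V$ lie between $\mu(r)l/\|\theta'-\theta\|$ and $1/\eta$. This gives the claim. ∎

### D.4 Proof of Theorem 3.2

By (3) and (4),
$$
NP=\max_{\alpha\in\mathcal A}\sum_i[\alpha_i(\tilde z_i-2)-4\alpha_i^2]-\sum_{i\in A}\tilde z_i ,
$$
which is convex. Choosing $\alpha=\mathbf 1_A$ gives $P\ge-6\varepsilon$. At $\theta_{\rm ref}$ all logits vanish, so $P(\theta_{\rm ref})=0$.

The gradient is $\nabla P=\frac\beta N\sum_i(\alpha_i-\mathbf 1_A(i))\tilde v_i$. The polytope $\mathcal A$ is the convex hull of the indicators of sets of size at most $K$, so $\|\nabla P\|\le\Delta$. This proves (5).

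The coefficients $c_i=\mathbf 1_{A_1}(i)-\mathbf 1_{A_2}(i)$ lie in $\{0,\pm1\}$, and at most $2K$ of them are nonzero. The triangle inequality gives the first bound on $\Delta$, which is at most $4\beta\varepsilon$. For a unit vector $u$, Cauchy–Schwarz gives $\frac1N\sum_ic_i\langle\tilde v_i,u\rangle\le\sqrt{2\varepsilon\,u^\top\Sigma u}$, which is the second bound.

Finally, two consistent clean gradients at $\theta$ are at distance $\Delta$, so $g$ is at distance at least $\Delta/2$ from one of them. ∎

### D.5 Three Estimates on the Two Runs

Let $e_t=\tilde\theta_t-\theta_t$ and $S(\theta)=\theta-\eta\nabla F(\theta)$. Then
$$
e_{t+1}=S(\tilde\theta_t)-S(\theta_t)-\eta\nabla P(\tilde\theta_t).
$$
With $\tau=\eta T$, non-expansiveness and (5) give
$$
\|e_T\|\le\tau\Delta. \tag{11}
$$

Fix $w\in\mathbb R^d$ and put
$$
F^*=\inf F,\qquad\rho=\varrho(w),\qquad\Gamma_w=F(w)-F^*+\Delta\rho+6\varepsilon,\qquad M^2=\rho^2+2\tau\Gamma_w .
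$$
Also put
$$
a=\|\theta_T-w\|,\quad\tilde a=\|\tilde\theta_T-w\|,\quad g=\tau\|\nabla F(\theta_T)\|,\quad\tilde g=\tau\|\nabla H(\tilde\theta_T)\|.
$$
We have $F(\theta_T)-F(w)\ge-\Gamma_w$. By (5), we also have $H(\tilde\theta_T)-H(w)\ge F(\tilde\theta_T)-F^*-\Gamma_w$. Lemma C.1, applied to $F$ and to $H$, yields
$$
a^2+g^2\le M^2, \tag{12}
$$
$$
\tilde a^2+\tilde g^2+2\tau\big(F(\tilde\theta_T)-F^*\big)\le M^2. \tag{13}
$$

### D.6 Proof of Theorem 3.3

Write $\mu=\mu(r)$ and $d_t=\|\theta_t-\theta^*\|$, and note that $\eta\mu\le1$. Lemma C.2, applied to $(\theta^*,\theta_t)$ and to $(\theta_t,\tilde\theta_t)$, gives
$$
d_{t+1}\le d_t-\eta\mu\min\{d_t,r\},\qquad\|e_{t+1}\|\le\|e_t\|-\eta\mu\min\{\|e_t\|,(r-d_t)_+\}+\eta\Delta .
$$
In particular, $d_t\le R$ and $\theta_t\to\theta^*$.

*Case $\Delta\le r\mu$.* Let $\kappa=\Delta/(r\mu)\le1$ and $\Psi_t=\|e_t\|+\kappa d_t$. Then
$$
\Psi_{t+1}\le\Psi_t+\eta\Delta-\eta\mu\big[\min\{\|e_t\|,(r-d_t)_+\}+\kappa\min\{d_t,r\}\big].
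$$
If $\|e_t\|\ge(r-d_t)_+$, the bracket is at least $\kappa[(r-d_t)_++\min\{d_t,r\}]=\kappa r$, so $\Psi_{t+1}\le\Psi_t$. Otherwise $d_t<r$ and the bracket equals $\Psi_t$, so
$$
\Psi_{t+1}\le(1-\eta\mu)\Psi_t+\eta\Delta\le\max\{\Psi_t,\Delta/\mu\}.
$$
Since $\Psi_0\le\kappa R$, induction gives $\|e_T\|\le\max\{\kappa R,\Delta/\mu\}$. This is the first bound in (6), and it implies the second in this case.

*Case $\Delta>r\mu$.* Along any ray from $\theta^*$ in $\theta_0+V$, the derivative of $F$ at distance $s$ is at least $\mu\min\{s,r\}$. Integrating gives
$$
F(\theta)-F^*\ge\mu r\,(\|\theta-\theta^*\|-r/2).
$$
Take $w=\theta^*$ in (13), so that $\rho=R$ and $\Gamma_w=\Delta R+6\varepsilon$. Then either $\|\tilde\theta_T-\theta^*\|\le R$ or $F(\tilde\theta_T)-F^*\le\Gamma_w$. Hence
$$
\|e_T\|\le R+\max\Big\{R,\ \frac r2+\frac{\Delta R+6\varepsilon}{r\mu}\Big\}.
$$
Since $R\le\Delta R/(r\mu)$ and $r\le\Delta/\mu$, the second bound in (6) follows.

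*Proof of (7).* We have $|(\log\sigma')'|\le1$, and each $z_i$ is $2\beta$-Lipschitz. Hence $\mu(r)\ge\exp(-2\beta r)\mu_*$. Take $r=1/(2\beta)$ and use $\Delta\le4\beta\varepsilon$. The second bound in (6) is then at most $16\exp(1)\,\beta\varepsilon(1+\beta R)/\mu_*\le B_\theta$.

*The last statement.* On the ball of radius $R_0$, the pairs in $G$ alone give $\lambda_{\min}(\nabla^2F)\ge(1-\varepsilon)\mu_G$. Averaging the Hessian as in Appendix D.3 gives
$$
\|e_{t+1}\|\le\big(1-\eta(1-\varepsilon)\mu_G\big)\|e_t\|+\eta\Delta.
$$
Induction finishes the proof. ∎

### D.7 Proof of Corollary 3.4

The divergence $D_{\rm KL}(\pi_\theta\|\pi_{\theta'})$ is the Bregman divergence of the log-partition function, oriented as in (1). The Hessian of that function is $\operatorname{Cov}_{\pi_\theta}(\psi)\preceq I$. So the divergence is at most $\frac12\|\theta-\theta'\|^2$, as in Yang et al. (2026b). Now apply (7). ∎

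### D.8 Proof of Theorem 3.5

Fix $w$ and use the notation of Appendix D.5. By (1), the sum of the two divergences is
$$
J=\langle\nabla F(\tilde\theta_T)-\nabla F(\theta_T),e_T\rangle .
$$

*Early times: $\tau\Delta\le\rho$.* By (5) and (11)–(13),
$$
J\le\Big(\frac{\tilde g+g}\tau+\Delta\Big)\tau\Delta\le2M\Delta+\tau\Delta^2 .
$$
Here $\tau\Delta^2\le\rho\Delta\le\Gamma_w$, and so $M^2\Delta^2=\rho^2\Delta^2+2\tau\Delta^2\Gamma_w\le3\Gamma_w^2$. Thus
$$
D(\theta_T\|\tilde\theta_T)\le J\le(2\sqrt3+1)\Gamma_w\le\tfrac92\Gamma_w.
$$

*Late times: $\tau\Delta>\rho$.* Now $M^2/\tau\le\rho\Delta+2\Gamma_w\le3\Gamma_w$. By (1), (12), (13) and $\|e_T\|\le a+\tilde a$,
$$
\begin{aligned}
\tau D(\theta_T\|\tilde\theta_T)&\le\tau\big(F(\tilde\theta_T)-F^*\big)+g(a+\tilde a)\\
&\le\frac{M^2-\tilde a^2}2+g\tilde a+ga\\
&\le\frac{M^2}2+\frac{g^2}2+ga\le\frac32M^2 .
\end{aligned}
$$
So again $D(\theta_T\|\tilde\theta_T)\le\frac92\Gamma_w$. Taking the infimum over $w$ proves (8).

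For (9), take $w=\theta^*$, so that $\Gamma_w=\Delta R+6\varepsilon$. Early times are already covered. At late times, the convexity of $P$ gives
$$
\begin{aligned}
J&=\langle\nabla H(\tilde\theta_T)-\nabla F(\theta_T),e_T\rangle-\langle\nabla P(\tilde\theta_T),e_T\rangle\\
&\le\frac{(g+\tilde g)(a+\tilde a)}\tau+P(\theta_T)-P(\tilde\theta_T).
\end{aligned}
$$
The first term is at most $(g^2+\tilde g^2+a^2+\tilde a^2)/\tau\le2M^2/\tau\le6\Gamma_w$. Since $\|\theta_T-\theta_{\rm ref}\|\le2R$, (5) bounds the rest by $2\Delta R+6\varepsilon\le2\Gamma_w$. ∎

### D.9 Proof of Corollary 3.6

Fix an orientation of each comparison. Write $v=\psi(x,y)-\psi(x,y')$, $b=\langle\theta_{\rm ref},v\rangle$ and $z=\beta\langle\theta-\theta_{\rm ref},v\rangle$. Suppressing $x$ in the policy,
$$
\pi_\theta(y)\pi_\theta(y')=(\pi_\theta(y)+\pi_\theta(y'))^2\,\sigma'(z/\beta+b)\le e^{|b|}\sigma'(z/\beta)\le C\,\nu(\{y,y'\}\mid x)\,\sigma'(z). \tag{14}
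$$
The last step uses coverage, $\beta\le1$, and the fact that $\sigma'(z)$ decreases in $|z|$.

(a) We have $\operatorname{Cov}_{\pi_\theta}(\psi)=\sum_{\{y,y'\}}\pi_\theta(y)\pi_\theta(y')vv^\top$. So (14) gives $\mathbb E_x\operatorname{Cov}_{\pi_\theta}(\psi)\preceq C\beta^{-2}\nabla^2F(\theta)$ for all $\theta$. Integrating along a segment orders the Bregman divergences:
$$
\mathbb E_xD_{\rm KL}(\pi_\theta\|\pi_{\theta'})\le C\beta^{-2}D(\theta\|\theta').
$$
Now apply Theorem 3.5.

(b) Along the segment from $\theta$ to $\theta'$, the derivative of $\pi(y)$ is $\sum_{y'}\pi(y)\pi(y')\langle\psi(x,y)-\psi(x,y'),\theta'-\theta\rangle$. Take half the sum of absolute values over $y$, apply (14), and integrate. Since $z$ is affine along the segment,
$$
\mathbb E_x\mathrm{TV}(\pi_\theta,\pi_{\theta'})\le\frac C\beta\,\mathbb E_\nu|\sigma(z(\theta))-\sigma(z(\theta'))| .
$$
Next,
$$
|\sigma(z(\theta))-\sigma(z(\theta'))|=\int\sigma'(s)\,\mathbf 1\{\text{exactly one of }z(\theta),z(\theta')\text{ exceeds }s\}\,ds .
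$$
As functions of $v$, these indicators describe symmetric differences of two half-spaces, a class of VC dimension $O(d)$. By the VC theorem (Boucheron et al., 2005, Section 3), with probability at least $1-\delta$ all their empirical means are within $c_0\sqrt{(d+\log(1/\delta))/N}$ of their expectations. This event does not involve the labels.

Since $\int\sigma'=1$, we may replace $\mathbb E_\nu$ by the empirical mean with the same error. By the Pinsker and Jensen inequalities, that mean is at most $\sqrt{D(\theta\|\theta')/2}$. Now apply (8). ∎

## Appendix E. Lower Bounds: Constructions and Proofs

Any $v$ with $\|v\|\le2$ is realized by a prompt with two responses whose features are $\pm v/2$. The lower bounds use two clean datasets $\mathcal D,\mathcal D'$ that differ in at most $K$ labels. The attacker can present $\mathcal D$ in both cases, so the output of the defense has the same law in both.

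If the two clean parameters are at distance $2B$, one of the two expected errors is at least $B$. If two clean probabilities are $p$ and $p'$, Pinsker's inequality gives, for every $\hat p$,
$$
\mathrm{kl}(p\|\hat p)+\mathrm{kl}(p'\|\hat p)\ge2(p-\hat p)^2+2(p'-\hat p)^2\ge(p-p')^2. \tag{15}
$$
The same holds with the arguments of $\mathrm{kl}$ reversed.

### E.1 Proof of Theorem 4.1

**Construction.** Let $n$ be the least even integer with $n\ge16\mu N/\beta^2$, and let $q=n/N$. The hypotheses give
$$
n\ge16,\qquad16\mu\le\beta^2q\le18\mu,\qquad q\le\tfrac1{100},\qquad\beta qR\le\tfrac1{32}.
$$
Put $h=3/R\le\beta$, $m=\lfloor(N-n)/4\rfloor$, $\omega=4m/N\ge\frac12$, and $k=\min\{K,\lfloor n/4\rfloor\}$. Each dataset contains:

- $3m$ pairs with $\beta v=(h,0)$ and $m$ pairs with $\beta v=(-h,0)$;
- $pn$ pairs with $v=(1,-1)$ and $(1-p)n$ pairs with $v=(-1,1)$;
- pairs with $v=0$ to bring the total to $N$.

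We take $p=\frac12$ in $\mathcal D$ and $p=\frac12-k/n\ge\frac14$ in $\mathcal D'$.

Write $\theta-\theta_{\rm ref}=(\xi,\zeta)$, $z=\beta(\xi-\zeta)$ and $u=\eta\beta q$. Both clean runs start at $(0,0)$ and satisfy
$$
\xi_{t+1}=\xi_t+\eta\omega h\big(\tfrac34-\sigma(h\xi_t)\big)-u(\sigma(z_t)-p),\qquad\zeta_{t+1}=\zeta_t+u(\sigma(z_t)-p). \tag{16}
$$

**Membership in the class.** The minimizer solves $\sigma(h\xi^*)=\frac34$ and $\sigma(z^*)=p$. Thus $\xi^*=R(\log3)/3$ and $\xi^*\le\zeta^*\le\xi^*+(\log3)/\beta\le2\xi^*$. Its distance from $\theta_{\rm ref}$ is at most $\sqrt5\,\xi^*<R$. Also,
$$
\nabla^2F(\theta^*)\succeq\frac3{16}\min\{\omega h^2,\beta^2q\}\begin{pmatrix}2&-1\\-1&1\end{pmatrix}\succeq\mu I,
$$
since the minimum is at least $16\mu$ and the matrix has least eigenvalue above $1/3$. Both datasets therefore lie in $\mathfrak D(R,\mu)$. Their minimizers are at distance at most $16k/(3n\beta)\le\beta\varepsilon/(3\mu)$.

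**The runs enter a flat region.** Let $T=\lfloor R/(30u)\rfloor$. Since $R/(30u)\ge\beta R/(30q)\ge10$, we have $T\ge R/(40u)$.

We claim that $\xi_t\ge5ut$ for $t\le T$, in both runs. The map $\xi\mapsto\xi+\eta\omega h(\frac34-\sigma(h\xi))$ is nondecreasing. At $\xi=5ut\le R/6$ we have $\sigma(h\xi)\le\frac58$, so the map adds at least $\eta\omega h/8\ge3\eta/(16R)\ge6u$. The remaining term of (16) subtracts at most $u$, and the claim follows by induction.

Since also $\zeta_t\le ut$, both runs satisfy
$$
z_t\ge4\beta ut\qquad(t\le T). \tag{17}
$$

**The runs separate.** Use primes for $\mathcal D'$, and let $\iota=\eta\beta k/N$. The two gradient steps at any point differ by a vector of norm $\sqrt2\,\iota$. Non-expansiveness gives $\|\theta_t'-\theta_t\|\le\sqrt2\,\iota t$, and hence $|z_t'-z_t|\le2\beta\iota t$. By (16), (17) and $\sigma'(z)\le e^{-z}$,
$$
\zeta_T'-\zeta_T=\iota T+u\sum_{t=1}^{T-1}\big(\sigma(z_t')-\sigma(z_t)\big)\ge\iota T-2\beta u\,\iota T\sum_{t\ge1}e^{-4\beta ut}\ge\frac{\iota T}2 .
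$$
We have $k/n\ge\min\{\beta^2\varepsilon/(18\mu),1/8\}$. Therefore
$$
\zeta_T'-\zeta_T\ge\frac{Rk}{80n}\ge2B ,
$$
which proves the parameter bound.

**Policy bound.** The recursion (16) does not depend on $\theta_{\rm ref}$, so we may choose $\theta_{\rm ref}=-(\xi_T,\zeta_T)$. Take a test prompt with two responses whose features are $\pm(0,1)$. At time $T$, the two clean policies give the first response probabilities $\frac12$ and at least $\sigma(4B)$. The gap is at least $\frac12\tanh(2B)\ge0.48\min\{1,B\}$. By (15), one of the two expected divergences is at least $\min\{1,B^2\}/10$. ∎

### E.2 Proof of Theorem 4.2

Let $\theta_{\rm ref}=0$ and
$$
h=3/R,\qquad k=\min\{K,\lfloor N/5\rfloor\},\qquad m=\min\{\lfloor k\beta R/3\rfloor,\lfloor N/5\rfloor\},\qquad s=2mh/k .
$$
Then $k\le m$, $4m+k\le N$, $2h\le s\le2\beta$, and $m/N\ge\frac1{10}\min\{1,\varepsilon\beta R\}$.

Both datasets have $3m$ pairs with $\beta v=h$ and $m$ pairs with $\beta v=-h$. A further $k$ pairs have $\beta v=s$ in $\mathcal D$ and $\beta v=-s$ in $\mathcal D'$. The rest have $v=0$.

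In $\mathcal D'$ the feature differences sum to zero. So the origin is the minimizer, and the clean run stays there.

In $\mathcal D$,
$$
N\frac{dF}{d\theta}=4mh\big(\sigma(h\theta)-\tfrac34\big)-2mh\,\sigma(-s\theta).
$$
This is negative when $\sigma(h\theta)\le\frac34$. It is positive at $\theta=R$, because $4(\sigma(3)-\frac34)>2\sigma(-6)$. Hence $0<\theta^*<R$, and $\sigma(h\theta_T)\ge\frac34$ for all large $T$.

On the $4m$ common pairs, the two clean probabilities therefore differ by at least $\frac14$. By (15), one of the two expected divergences is at least $\frac12\cdot\frac{4m}N\cdot\frac1{16}=\frac m{8N}$. ∎

### E.3 Proof of Proposition 4.3

(a) In dimension one, take $N-K$ pairs with $v=1$ and $K$ pairs with $v=-1$, and flip the latter. Every normalized reweighting of the observed losses equals $\ell(\beta(\theta-\theta_{\rm ref}))$. Gradient descent on this function tends to $+\infty$, so its predicted probability tends to $1$. The clean run converges, and its probability tends to $1-\varepsilon$. Both deviations therefore diverge. For Flip-$K$, apply (9) with $\beta R=\log((1-\varepsilon)/\varepsilon)$.

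(b) Take $\mathcal D$ from Appendix E.1. Since $\beta^2\varepsilon\le\mu$, we have $K<n$. Hence $s_{(K+1)}=\sqrt2\beta$ and $\Delta_G\ge\beta\varepsilon$. The second diagonal entry of $\Sigma_G$ is $(n-K)/(N-K)\le q$. A ball that contains the clean run contains its limit, so $R_0\ge\sqrt2R(\log3)/3$. Thus
$$
\mu_G\le\beta^2q\,9^{-\beta R/3}\le18\mu\,2^{-\beta R}.
$$
The bound on $B_\theta$ follows from $1+\beta R\le\frac43\beta R$. ∎

### E.4 Proof of Proposition 4.4

Take two prompts with two responses each, and $\theta_{\rm ref}=0$. The first response has probability $\sigma(\sin\theta)$ at the first prompt and $\sigma(1-\cos\theta)$ at the second.

Let $m\ge3$ be odd and $N=7m$. The second prompt occurs $6m$ times, and its first response wins $4m$ times. The first prompt occurs $m$ times, and its first response wins a fraction $p=\frac12+\frac1{2m}$ in $\mathcal D$ and $1-p$ in $\mathcal D'$. The datasets differ in one label, and their losses are mirror images under $\theta\mapsto-\theta$.

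For $\mathcal D$,
$$
7\frac{dF}{d\theta}=\big(\sigma(\sin\theta)-p\big)\cos\theta+6\big(\sigma(1-\cos\theta)-\tfrac23\big)\sin\theta .
$$
On $[0,\pi/3]$, the first term is less than $\frac14\sin\theta$ and the second is at most $-\frac14\sin\theta$, so the derivative is negative. At $\pi/2$ it is positive.

The second derivative has absolute value at most $\frac14+\frac23<1$, so the update map is increasing. The clean run therefore increases to the first positive stationary point, which lies in $(\pi/3,\pi/2)$. The run on $\mathcal D'$ is its mirror image.

For large $T$, the two probabilities at the first prompt differ by at least $\tanh(\sqrt3/4)>0.4$. That prompt has weight $1/7$. By (15), one of the two expected divergences is at least $0.16/14>1/100$. ∎
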